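# Reversing Rank Collapse in MPNNs by Splitting Graphs into Dimension Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting the edges of a graph into several relations, for example along a node ordering, can keep a message-passing neural network (MPNN) from collapsing to rank one. We ask whether a split can also reverse a collapse, by multiplying the rank of every input by a fixed factor in each layer. For graphs of bounded degree, we show that poor vertex expansion is the only obstruction. Every connected graph with $n$ nodes, maximum degree $\Delta$ and vertex expansion $h$ has a split into $4(\Delta+1)$ relations under which a generic layer multiplies every rank up to $n/2$ by $1+\Omega_\Delta(\max\{h^2,h/\log n\})$. No split guarantees more than $1+h$. If the graph has a Hamiltonian path, the three relations of a single partial ordering achieve the same bound. Thus every bounded-degree expander with a Hamiltonian path can be ordered so that it becomes a dimension expander, and $O(\log n)$ layers then take every nonzero input to full rank.

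## 1 Introduction

Repeated message passing over a single graph tends to drive node representations towards a matrix of rank one [2, 5]. Roth, Bause, Kriege and Liebig [1] counter this by dividing the edges into relations with separate feature transformations. Their main instance orders the nodes and distinguishes edges that go up, edges that go down, and edges between incomparable nodes. They bound the output rank from below by the rank of a matrix of weighted in-degrees. For an ordering, this bound is at most three, however large the graph is.

A rank of three is still a severe collapse on a large graph. We therefore ask how much rank a split can *gain*. Can the nodes of a given graph be ordered so that each layer multiplies the rank of every input by a constant larger than one?

One obstruction is immediate. Features supported on a set of nodes can only spread to the neighbors of that set, so a bottleneck in the graph limits the gain. But feature columns can span any subspace, and most subspaces have nothing to do with a set of nodes. We show that a well-chosen split expands all of these subspaces too, using only the edges and edge weights that the MPNN already has. Our contributions are the following:

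- We define the rank expansion of a split and determine its optimum on every bounded-degree graph up to a factor $O(\log n)$. For expanders and for planar graphs, we determine it up to a constant factor. The number of relations we use is optimal in the worst case up to a constant factor (Section 4).
- On graphs with a Hamiltonian path, we obtain the same guarantee from one partial ordering, and hence with three relations (Section 5).
- We show that degree, PageRank and random orderings give no such guarantee (Section 6).

## 2 Preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. The set $\mathcal E$ contains both directions of each edge. We write $A$ for the adjacency matrix, $D$ for the degree matrix, and $e_i$ for the indicator vector of node $i$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $[M,P]=MP-PM$. The symbol $\log$ has base two. Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $\Delta$ and may change between occurrences.

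**Split MPNNs.** Let $\tilde A$ be one of the aggregation matrices $A$, $D^{-1/2}AD^{-1/2}$ or $D^{-1}A$. A *split* assigns each directed edge to one of $l$ relations. This gives $\tilde A=A_1+\dots+A_l$, where an edge from $i$ to $j$ occupies the entry $[j,i]$. We study layers

$$X'=\sigma\big(XW_0+A_1XW_1+\dots+A_lXW_l\big),\qquad X\in\mathbb R^{n\times d},\quad W_k\in\mathbb R^{d\times d'}. \tag{1}$$

With mean aggregation, this is the MRS-SAGE layer of [1]. We assume that, outside a finite set, $\sigma$ is continuously differentiable with nonzero derivative. This covers the identity, LeakyReLU, tanh and GELU, but not ReLU.

A strict partial ordering $\prec$ defines the split of [1]. An edge $(i,j)$ belongs to relation 1 if $i\prec j$, to relation 2 if $j\prec i$, and to relation 3 otherwise.

**Vertex Expansion.** Let $\partial Y$ be the set of nodes outside $Y$ that have a neighbor in $Y$. We put

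$$h=\min_{1\le|Y|\le n/2}\frac{|\partial Y|}{|Y|},\qquad g=\max\Big\{h,\frac1{\log n}\Big\},\qquad \eta=\min\{h,g^2\}.$$

A family of graphs is a family of *expanders* if $h$ is bounded away from zero. Since $h\le2$, we always have

$$\max\{h^2/2,\ h/\log n\}\le\eta\le h. \tag{2}$$

Moreover, $\eta=h$ whenever $h\le(\log n)^{-2}$.

## 3 Related Work

**Rank in MPNNs.** Rank collapse under a single relation is analyzed in [2, 5]. For several relations, Roth et al. [1] give the in-degree bound described above. Roth and Liebig [3] show that pairs of representations are linearly independent for almost all edge weights; see also [4]. The bounds in [1, 3] do not grow with the input rank, so they do not accumulate over layers.

**Dimension Expanders.** A bounded number of matrices form a dimension expander if they jointly enlarge every subspace of dimension at most $n/2$ by a constant factor. Lubotzky and Zelmanov [6] construct such matrices from group representations, and we follow their idea of studying the orthogonal projection onto the subspace. Monotone expanders [7] give examples with entries in $\{0,1\}$, and three monotone matchings suffice [8]. Those graphs are built for the purpose. Only $4^{ln}$ graphs on an ordered node set are unions of $l$ monotone matchings, which excludes almost all cubic graphs.

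For a *given* graph, the closest result is due to Li, Qiao, Wigderson, Wigderson and Zhang [9, Theorem 1.13]. They show that dimension expansion equals vertex expansion when each directed edge is its own relation. We replace these $|\mathcal E|$ relations by $4(\Delta+1)$, or by three, at the loss described in (2) and a constant factor.

**From Classical to Quantum Expanders.** Hastings and Harrow [10] obtain quantum expanders, which are also dimension expanders, from permutations and diagonal phases. Their permutations must be random or must already expand pairs of nodes, and they note that expanders need not have this property. Lancien and Youssef [11] start from a prescribed expander, but use random weights and need the degree and the number of matrices to grow with $n$. Our Lemma A.2 takes the separation of diagonal and off-diagonal entries and the moment method from [10]. It replaces expansion of pairs by a survival estimate of the kind used for random walks among traps [12].

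## 4 Splitting Graphs into Rank-Expanding Relations

If the columns of $X$ span a subspace $S$, then the columns of the argument of $\sigma$ in (1) can be any vectors of

$$S^+=S+A_1S+\dots+A_lS.$$

We measure a split by the dimension expansion of its relations.

**Definition 4.1** (Rank expansion). The rank expansion of a split is

$$\mu=\min_{1\le\dim S\le n/2}\frac{\dim S^+-\dim S}{\dim S}.$$

**Proposition 4.2** (Rank expansion is the guaranteed growth of the rank).

(a) *For every $X$ with column space $S$ and almost all $W_0,\dots,W_l$, we have $\operatorname{rank}X'\ge\min\{d',\dim S^+\}$. Equality holds if $\sigma$ is the identity.*

(b) *If $\sigma(0)=0$, some input of rank $r$ with $1\le r\le n/2$ satisfies $\operatorname{rank}X'\le(1+h)r$ for all splits and all weights. In particular, $\mu\le h$.*

All proofs are given in Appendix A. Part (a) holds for every input, so it applies to the degenerate representations that earlier layers may have produced. Part (b) is the bottleneck obstruction. Our first theorem shows that it is nearly attained.

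**Theorem 4.3** (Every graph has an almost optimal split). *Every $G$ has a split into at most $4(\Delta+1)$ relations with $\mu\ge c\eta$. For sum and symmetric aggregation, this split moreover satisfies*

$$\operatorname{leak}(P):=\sum_{k=1}^l\|(I-P)A_kP\|_*\ \ge\ c\,\eta\,r \tag{3}$$

*for every orthogonal projection $P$ of rank $r\le n/2$.*

A bounded-degree family therefore admits splits with $\mu$ bounded away from zero if and only if it is a family of expanders. The optimal rank expansion also has order $h$ when $h\le(\log n)^{-2}$. This includes all large planar graphs, for which $h=O(n^{-1/2})$ [13].

Inequality (3) shows that the new directions are not numerically negligible. Each $(I-P)A_kP$ has rank at most $r$ and norm at most $\Delta$. Hence one of them has at least $c\eta r$ singular values of size at least $c\eta$.

The split is simple. We properly color the edges with $\Delta+1$ colors and draw one random bit per node. The relation of a directed edge consists of its color and the bits at its two ends. In general, the number of relations must grow linearly with $\Delta$.

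**Proposition 4.4** (Few relations do not suffice for all graphs). *If a node has more than $l$ neighbors of degree one, then every split into $l$ relations has $\mu=0$.*

Attaching $\Delta-3$ leaves to one node of a cubic expander gives an expander that needs at least $\Delta-3$ relations.

## 5 Obtaining Rank Expansion from a Partial Ordering

An ordering gives only three relations, two of which are acyclic and transposes of each other. By Proposition 4.4, some assumption on the graph is now necessary. A Hamiltonian path is enough.

**Theorem 5.1** (One ordering suffices). *If $G$ has a Hamiltonian path, then there is a strict partial ordering, induced by one score per node, whose split satisfies $\mu\ge c\eta$. For sum and symmetric aggregation, it also satisfies (3).*

The theorem applies to grids and to almost all regular graphs of any fixed degree at least three [14]. It also applies to every regular graph whose nontrivial eigenvalues are, in absolute value, at most a sufficiently small constant fraction of the degree [15].

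**Corollary 5.2** (Rank collapse is reversed at an exponential rate). *Use the split of Theorem 4.3 or 5.1, and let all layers have output width $d\le n$. For every nonzero input and almost all weights, the representation has rank $d$ after at most $C\log(2d)/\eta$ layers and keeps this rank.*

On expanders, this depth is optimal up to a constant factor when $\sigma(0)=0$. An input supported on one node has at most $(\Delta+1)^t$ nonzero rows after $t$ layers.

The ordering uses the third relation to store information. We cut the Hamiltonian path into short chains and write a code into the beginning of each chain by making some consecutive nodes incomparable. The proof shows that boundedly many matrix operations recover these codes from $A_1,A_2,A_3$. The codes then replace the edge colors and random bits of Section 4.

We describe the construction for $n\ge n_0$. It uses Haxell's theorem [16]: if the vertices of a graph of maximum degree at most $k$ are partitioned into sets of size at least $2k$, then some independent set contains one vertex from each set.

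**Choosing Pairs.** Call two consecutive nodes of the path an *eligible pair* if some third node is adjacent to exactly one of them. Any $\Delta+2$ consecutive nodes contain an eligible pair. Otherwise they would share one closed neighborhood, and it would have at least $\Delta+2$ elements.

Let $K=4\Delta^2(\Delta+2)$. Divide the path into *zones* of $2K$ nodes, ignoring a remainder. The first half of each zone contains $4\Delta^2$ disjoint eligible pairs. Each of these is within distance two of at most $2\Delta^2$ others. By Haxell's theorem, we can select one pair in the first half of each zone so that:

- **(P1)** Selected pairs are at distance at least three from each other in $G$.

**Headers and Bodies.** Let $m\ge3$ be a constant fixed below. Group the zones into *slots* of $m$ zones, so that a slot has $L=2Km$ nodes. Group the slots into *windows* of $2L\Delta+1$ slots, again ignoring a remainder. A slot is adjacent to at most $L\Delta$ others. By Haxell's theorem, we can choose one slot in each window, never its last one, so that:

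- **(P2)** No edge joins two chosen slots.

Cut the path immediately before the first selected pair of each chosen slot. The resulting intervals are the *chains*. Each has at most $\Lambda=2L(2L\Delta+1)$ nodes. The possibly empty chain before the first cut is called $Q_0$.

Every other chain starts in a chosen slot, whose selected pairs we denote by $z_1,\dots,z_m$. The *header* of the chain is the part before $z_m$, and its *body* is the rest. Thus the header starts with $z_1$. The body starts with $z_m$ and contains the last slot of the window. Headers, bodies and $Q_0$ are called *pieces*.

**Codes.** Two chains are adjacent if an edge joins them. This graph of chains has maximum degree at most $\Lambda\Delta$. Put $q=(\Lambda\Delta+1)^3$. Give $Q_0$ the class $0$, and greedily give every other chain a class $\kappa\in\{1,\dots,q\}$ so that:

- **(P3)** Distinct chains of the same class are at distance at least four in the graph of chains.

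Since $q$ is polynomial in $m$, we can fix $m=m(\Delta)$ with $2^{m-2}\ge2q$. Fix an injection $\iota$ from $\{1,\dots,2q\}$ to the subsets of $\{2,\dots,m-1\}$.

Everything so far is deterministic. Now draw an independent fair bit $\xi\in\{0,1\}$ for each chain other than $Q_0$, and define the *code* of the chain as $2\kappa-\xi$. The code of $Q_0$ is $0$. In a chain with code $a\ge1$, we *tie* the pairs $z_1$, $z_m$, and $z_k$ for $k\in\iota(a)$.

**The Ordering.** A *cell* is a tied pair or an untied node. Order the pieces by placing $Q_0$ first, then the bodies by nondecreasing code, and then the headers in any order. Within each piece, order the cells along the path. The score of a node is the position of its cell in the resulting list, and $i\prec j$ if $i$ has the smaller score. The third relation consists exactly of the edges inside tied pairs.

This ordering satisfies Theorem 5.1 with probability at least $1-2/n$.

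## 6 Evaluating Existing Orderings

The orderings compared experimentally in [1] include node degree, Personalized PageRank and a random order. None of these three can replace the construction above.

**Proposition 6.1** (Standard orderings need not expand the rank).

(a) *The degree ordering has $\mu=0$ on every regular graph.*

(b) *Every split that is preserved by a nontrivial automorphism has $\mu=0$. On any graph with such an automorphism, this applies to the degree ordering and to PageRank with uniform restart.*

(c) *There are 6-regular expanders with a Hamiltonian path on which a uniformly random total ordering has $\mu=0$ with probability $1-e^{-\Omega(n)}$.*

Part (b) also shows that the splits in Theorems 4.3 and 5.1 cannot be chosen by a deterministic, permutation-equivariant rule.

## 7 Conclusion

Splitting the computational graph can make each layer multiply the rank of every input, and on bounded-degree graphs the best possible rate is governed by the vertex expansion. Given a Hamiltonian path, a directed acyclic relation, its reverse and a matching of ties suffice.

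The results have several limitations. We determine the optimal rate only up to the factor $h/\eta\le\log n$ when $(\log n)^{-2}\ll h\ll1$. The constant in Theorem 5.1 is very small, so the ordering is an existence result rather than a practical method. The proofs use the self term in (1) and do not cover ReLU. They also make no claim about trained weights or about the conditioning of very deep representations. We leave open whether $\eta$ can always be replaced by $h$, and whether total orderings suffice.

## A Mathematical Details

### A.1 Proof of Proposition 4.2

(a) Each column of the argument of $\sigma$ is the image of its own set of parameters under a linear map onto $S^+$. By Fubini's theorem and induction over the columns, it suffices to prove the following. If $R$ is a subspace with $\dim R<\dim S^+$, then $\{y\in S^+:\sigma(y)\in R\}$ is a null set in $S^+$.

Coordinates that vanish on all of $S^+$ are constant under $\sigma$. So, outside finitely many affine hyperplanes of $S^+$, the map $y\mapsto\sigma(y)$ is continuously differentiable with injective differential. Its composition with the projection onto $R^\perp$ has nonzero differential there, because $\dim R<\dim S^+$. The zero set of this composition is locally contained in a hypersurface and is therefore null. If $\sigma$ is the identity, all columns lie in $S^+$, which gives equality.

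(b) Let $Y$ attain the minimum defining $h$, and let $X$ have the columns $e_i$ for $i\in Y$. All rows of $X'$ outside $Y\cup\partial Y$ vanish. Likewise, $S^+$ is supported on $Y\cup\partial Y$. ∎

### A.2 Two Lemmas

Conjugation by $D^{1/2}$ turns each relation for mean aggregation into the corresponding relation for symmetric aggregation. It preserves all statements about dimensions. We may therefore assume that $\tilde A$ is symmetric. Its nonzero entries lie in $[1/\Delta,1]$ and belong to a finite set depending only on $\Delta$. All splits we construct are then closed under transposition.

Since $(I-P)A_kP$ has rank at most $\dim S^+-\dim S$ when $P$ projects onto $S$, we have

$$\operatorname{leak}(P)\le l\Delta\,(\dim S^+-\dim S).$$

Hence (3) implies $\mu\ge c\eta$, and it suffices to prove (3).

For $n<n_0$, it is enough to find a split with no common invariant subspace other than $0$ and $\mathbb R^n$. In that case $\operatorname{leak}$ has a positive minimum on the compact set of projections with rank between $1$ and $n/2$, and there are only finitely many such graphs and splits.

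Call a matrix *tame* if it has at most $C$ nonzero entries in each row and column, all from a finite set depending only on $\Delta$. Tame matrices have norm at most $C$. A tame matrix $M$ is *accessible* if

$$\|[M,P]\|_*\le C\operatorname{leak}(P)\quad\text{for every orthogonal projection }P.$$

We apply the following rules a number of times that is bounded in terms of $\Delta$, so all constants remain independent of $n$.

**Lemma A.1** (Rules for accessible matrices).

(a) *The matrices $I,A_1,\dots,A_l$ are accessible. So are sums, products, transposes and fixed multiples of accessible matrices.*

(b) *Let $M$ be accessible, and let $R$ be the orthogonal projection onto its range. If $R$ is tame and the nonzero singular values of $M$ are at least $c$, then $R$ is accessible. Both conditions hold if $MM^T$ is block diagonal with blocks of size at most $C$.*

(c) *If $M$ is accessible and nonnegative, with at most one nonzero entry in each row and column, then the $0/1$ matrix with the same support is accessible.*

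*Proof.* (a) We have $[A_k,P]=(I-P)A_kP-((I-P)A_k^TP)^T$, and $A_k^T$ is also a relation. Further, $[MM',P]=M[M',P]+[M,P]M'$ and $[M^T,P]=-[M,P]^T$.

(b) Let $M^\dagger$ be the pseudoinverse. From $R=MM^\dagger$ and $(I-R)M=0$, we get

$$(I-R)PR=(I-R)[P,M]M^\dagger.$$

The commutator $[P,R]$ is this matrix minus its transpose. Thus $\|[R,P]\|_*\le2\|M^\dagger\|\,\|[M,P]\|_*$. In the block diagonal case, only finitely many different blocks can occur, which gives both conditions.

(c) Choose a polynomial $p$ with $p(w^2)=1/w$ for each of the finitely many possible nonzero entries $w$. The required matrix is $Mp(M^TM)$. ∎

A *labeling* assigns one of at most $C$ labels to each directed edge, subject to two conditions. Distinct edges with the same label have different tails and different heads. The label of an edge determines the label of its reverse.

For a label $\alpha$, let $B_\alpha$ be the $0/1$ matrix of the edges with that label. Thus $B_\alpha e_i=e_{i'}$ if $(i,i')$ has label $\alpha$. A node $j$ *copies* a walk if some walk starting at $j$ has the same sequence of labels.

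**Lemma A.2** (Walks that cannot be copied force expansion). *Let $n\ge n_0$, and let $s$ be an integer with $\log n\le s\le C\log n$. Suppose that a split, closed under transposition, and a labeling are drawn jointly at random so that:*

(i) *all $B_\alpha$ are accessible for every outcome;*

(ii) *for every walk that visits more than $s$ nodes and every node $j$ other than its start, $j$ copies the walk with probability at most $n^{-4}$.*

*Then, with probability at least $1-2/n$, inequality (3) holds for all orthogonal projections of rank at most $n/2$.*

*Proof.* We first bound the off-diagonal entries of a projection and then its diagonal.

*A walk on pairs.* Define a linear map on $n\times n$ matrices by

$$\Phi(M)=M-\frac1{2\Delta}\Big(DM-\sum_\alpha B_\alpha^TMB_\alpha\Big).$$

It is the transition matrix of the following process on pairs $(i,j)$. The first node performs the lazy random walk that takes each incident edge with probability $1/(2\Delta)$. Whenever it moves, the second node follows the edge with the same label. If there is no such edge, the process dies.

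The matrices $B_\alpha$ are closed under transposition, so $\Phi$ is self-adjoint. There are no transitions between pairs with $i=j$ and pairs with $i\ne j$. On the former, $\Phi$ is stochastic. Let $\theta$ be its spectral radius on the latter. Since $\sum_\alpha B_\alpha^TB_\alpha=\sum_\alpha B_\alpha B_\alpha^T=D$, every symmetric $P$ satisfies

$$\sum_\alpha\|[B_\alpha,P]\|_F^2=4\Delta\langle P,P-\Phi(P)\rangle\ge4\Delta(1-\theta)\sum_{i\ne j}P_{ij}^2. \tag{4}$$

*The lazy walk visits many nodes.* Take $n_0$ large enough that $s\le n/2$, and put $\beta=\max\{h,1/s\}\ge cg$. As $G$ is connected, every set $Y$ of at most $s$ nodes has at least $\beta|Y|$ boundary edges. Let $f\ge0$ be supported on such a set. Integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives the usual Cheeger estimate

$$\beta\|f\|^2\le\sum_{\{i,j\}}|f_i^2-f_j^2|\le\Big(\sum_{\{i,j\}}(f_i-f_j)^2\Big)^{1/2}\sqrt{2\Delta}\,\|f\|,$$

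where the sums run over undirected edges. The lazy walk restricted to $Y$ therefore has norm at most $1-\gamma$, where $\gamma=\beta^2/(4\Delta^2)$. It stays in $Y$ for $t$ steps with probability at most $\sqrt s\,e^{-\gamma t}$.

At most $\Delta^{2s}$ connected sets of size $s$ contain a given node, since each is traced by a walk around a spanning tree. Put $t=\lceil s\ln(32\Delta^2)/\gamma\rceil$. The probability that the lazy walk visits at most $s$ nodes in $t$ steps is at most

$$\Delta^{2s}\sqrt s\,e^{-\gamma t}\le16^{-s}\le n^{-4}.$$

*Off-diagonal entries.* The spectral radius of a nonnegative matrix is at most the sum of its entries. So $\theta^t$ is at most the sum, over $i\ne j$, of the probability that the process started at $(i,j)$ survives for $t$ steps. The lazy walk is independent of the labeling, and the process survives exactly when $j$ copies its moves. By (ii) and the last display,

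$$\mathbb E\,\theta^t\le n^2\cdot2n^{-4}.$$

By Markov's inequality, $\theta^t\le1/n$ with probability at least $1-2/n$. Since $\ln n\le t\le C\log n/\gamma$, on this event

$$1-\theta\ge\frac{\ln n}{2t}\ge cg^2.$$

Fix such an outcome. Let $P$ be a projection of rank $r\le n/2$, and write $p_i=P_{ii}\in[0,1]$. From $P^2=P$ we get $\sum_{i\ne j}P_{ij}^2=\sum_ip_i(1-p_i)$. Also, $\|[B_\alpha,P]\|\le2$ gives $\|[B_\alpha,P]\|_F^2\le2\|[B_\alpha,P]\|_*$. Hence (4) and (i) imply

$$\sum_ip_i(1-p_i)\le C\operatorname{leak}(P)/g^2. \tag{5}$$

*Diagonal entries.* If $(i,i')$ has label $\alpha$, then the entry $[i',i]$ of $[B_\alpha,P]$ equals $p_i-p_{i'}$. For fixed $\alpha$, these entries lie in distinct rows and columns, so their absolute values sum to at most $\|[B_\alpha,P]\|_*$. Therefore

$$\sum_{\{i,j\}}|p_i-p_j|\le C\operatorname{leak}(P).$$

For $2/3\le\tau\le5/6$, the set $Y_\tau=\{i:p_i>\tau\}$ has at most $3r/2\le3n/4$ elements. It has at least $h\min\{|Y_\tau|,n-|Y_\tau|\}\ge h|Y_\tau|/3$ boundary edges. Integrating over $\tau$ gives

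$$h\,|Y_{5/6}|/18\le C\operatorname{leak}(P). \tag{6}$$

Combining (5) and (6), we obtain

$$r=\sum_ip_i\le|Y_{5/6}|+6\sum_ip_i(1-p_i)\le C\operatorname{leak}(P)/\eta.\qquad∎$$

To verify (ii), we use the following observation.

**(E)** Suppose that a fixed list of equalities, each between two different independent fair bits, involves at least $k$ bits. Then all of them hold with probability at most $2^{-k/2}$. Indeed, the graph of the equalities has no isolated vertices, so it has a spanning forest with at least $k/2$ edges.

### A.3 Proof of Theorem 4.3

By Vizing's theorem, $G$ has a proper edge coloring with $\Delta+1$ colors. Given bits $\xi_i$, label $(i,i')$ by its color and the pair $(\xi_i,\xi_{i'})$. This is a labeling, and we use its labels as the relations. Lemma A.1(c) gives condition (i).

For $n\ge n_0$, draw the bits independently. Fix a walk $i_0,\dots,i_t$ and a node $j\ne i_0$. The edge colors alone leave at most one candidate copy $j=j_0,\dots,j_t$. It satisfies $j_\tau\ne i_\tau$ for all $\tau$, because the color classes are matchings. Copying requires $\xi_{i_\tau}=\xi_{j_\tau}$ for all $\tau$. By (E), condition (ii) holds with $s=\lceil8\log n\rceil$, and Lemma A.2 applies.

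For $n<n_0$, let $\xi$ be the indicator of one node $v$. Each edge leaving $v$ is then a relation by itself, so the algebra generated by the relations contains $e_ve_v^T$. If $(i,i')$ lies in relation $k$, then $A_ke_ie_i^TA_k^T$ is a positive multiple of $e_{i'}e_{i'}^T$. By connectivity, the algebra contains every $e_ie_i^T$. An invariant subspace is thus spanned by coordinate vectors, and by connectivity it is $0$ or $\mathbb R^n$. ∎

### A.4 Proof of Proposition 4.4

Two of the leaves, say $i$ and $j$, send their only message through the same relation and with the same weight. Every $A_k$ annihilates $e_i-e_j$, so the span $S$ of this vector satisfies $S^+=S$. ∎

### A.5 Proof of Theorem 5.1

For $n<n_0$, number and order the nodes along the Hamiltonian path. Then $A_1$ is strictly lower triangular with nonzero subdiagonal entries. Its nonzero invariant subspaces are $\operatorname{span}(e_i,\dots,e_n)$, and only the whole space among these is invariant under $A_2=A_1^T$.

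Now let $n\ge n_0$ and use the ordering of Section 5. Steps 1–4 show that, for every choice of the bits, a coloring of the nodes is accessible. Step 5 applies Lemma A.2.

**Working with cells.** For a cell $x$, let $u_x=|x|^{-1/2}\sum_{i\in x}e_i$. For a set $\mathcal X$ of cells, let $E_{\mathcal X}=\sum_{x\in\mathcal X}u_xu_x^T$. We call $\mathcal X$ accessible if $E_{\mathcal X}$ is accessible.

By Lemma A.1(c), the $0/1$ matrix $T$ with the support of $A_3$ is accessible. It swaps the two nodes of each tied pair. Hence the set of tied cells and the set of all cells are accessible, with projections

$$Z=(T^2+T)/2,\qquad E=I-T^2+Z.$$

Accessible sets of cells are therefore closed under intersection, union and complement.

Put $N=EA_1E$. The coefficient $\langle u_y,Nu_x\rangle$ is at least $1/(2\Delta)$ if $y$ is later than $x$ and adjacent to it, and is zero otherwise. Write $N_{\mathcal X}=E_{\mathcal X}NE_{\mathcal X}$.

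Except in Step 1, whenever we take the range of a matrix $M$ below, $MM^T$ is block diagonal with respect to the chains. Lemma A.1(b) then applies directly.

Let $\mathcal Y$ be the set of cells of some pairwise nonadjacent pieces. We need three facts.

- **(F1)** Let $\mathcal X\subseteq\mathcal Y\subseteq\mathcal R$, with $\mathcal X$ and $\mathcal R$ accessible. Suppose that $\mathcal X$ contains the first cell of each piece of $\mathcal Y$, and that all cells of $\mathcal R\setminus\mathcal Y$ precede all cells of $\mathcal Y$. Then $\mathcal Y$ is accessible.
- **(F2)** If $\mathcal Y$ is accessible, then so is the set $\mathcal Y_j$ of the $j$-th cells of its pieces.
- **(F3)** If $\mathcal Y$ and $\mathcal X\subseteq\mathcal Y$ are accessible, then so is the union of the pieces of $\mathcal Y$ that meet $\mathcal X$.

For (F1), the matrix $N_{\mathcal R}$ preserves the span of the cell vectors of each piece of $\mathcal Y$. On this span it is strictly triangular with positive subdiagonal, so its powers applied to the first cell generate the span. Hence $E_{\mathcal Y}$ projects onto the range of

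$$\sum_{0\le j<\Lambda}N_{\mathcal R}^jE_{\mathcal X}(N_{\mathcal R}^j)^T.$$

For (F2), the same triangular form shows that the range of $N_{\mathcal Y}^j$, for $j\ge1$, is spanned by the cells in positions greater than $j$. Taking differences gives the claim.

For (F3), the matrix $V=\sum_jE_{\mathcal Y_{j+1}}NE_{\mathcal Y_j}$ is a shift with positive weights along each piece. The required cells span the range of

$$\sum_{0\le j<\Lambda}\big(V^jE_{\mathcal X}(V^j)^T+(V^j)^TE_{\mathcal X}V^j\big).$$

**Step 1: Finding the first cells of the bodies.** Let $\mathcal B$ be the set of these cells. Every tied cell lies in $\mathcal B$ or in a header. Put $F=N^LZ$.

By (P2), an increasing walk that starts in a header stays in it. A header has at most $L$ cells, so $N^Lu_x=0$ for every header cell $x$. Thus $F=N^LE_{\mathcal B}$.

Each body has at least $L+1$ cells. For $x\in\mathcal B$, let $x^*$ be the cell $L$ positions after $x$. Define the square matrix

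$$\Gamma[y,x]=\langle u_{y^*},N^Lu_x\rangle,\qquad x,y\in\mathcal B.$$

It has norm at most $C$, and its diagonal entries are at least $(2\Delta)^{-L}$.

If $y\ne x$ and $\Gamma[y,x]\ne0$, then an increasing walk leads from the body of $x$ to the body of $y$. This walk passes only through bodies, and adjacent bodies have different codes by (P3). So the code of $y$ is strictly larger than that of $x$. Consequently $\Gamma=\Gamma_0(I+\Theta)$, where $\Gamma_0$ is the diagonal part, $\|\Theta\|\le C$ and $\Theta^{2q}=0$. The finite geometric series gives $\|\Gamma^{-1}\|\le C$.

It follows that $\|Fv\|\ge c\|v\|$ for all $v$ in the range of $E_{\mathcal B}$, while $F$ vanishes on the orthogonal complement. Lemma A.1(b), applied to $F^T$, shows that $\mathcal B$ is accessible.

**Step 2: Reading the codes.** The tied cells outside $\mathcal B$ form an accessible set. They lie in headers and include the first cell of each header. By (P2) and (F1), with $\mathcal R$ the set of all cells, the union of the headers is accessible. By (F2) and (F3), so is the union of those headers whose $j$-th cell is tied, for each $j\le L$.

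The positions of the tied cells in a header determine how many nodes precede each tied pair in that header. For $z_k$, this number differs from $2K(k-1)$ by less than $K$, because selected pairs lie in the first halves of their zones. These positions therefore determine which $z_k$ are tied, and hence the code. Taking Boolean combinations, the union $\mathcal H_a$ of the headers with code $a$ is accessible.

**Step 3: Finding the bodies.** By (P2), a header is adjacent to exactly one cell of $\mathcal B$, namely the first cell of its own body. That cell precedes the header in the ordering. So the range of $E_{\mathcal B}N^TE_{\mathcal H_a}$ is spanned by the first cells of the bodies with code $a$, and this set is accessible.

We treat $a=2q,2q-1,\dots,1$ in turn. Let $\mathcal R$ consist of all cells except those of headers and of bodies with larger codes. It is accessible by induction. The bodies with code $a$ come last in $\mathcal R$ and are pairwise nonadjacent by (P3). Their union is accessible by (F1). At the end, $Q_0$ is accessible as the complement of all other pieces.

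Color each cell by its code, the kind of its piece, its position in that piece, and its size. There are at most $C$ colors. By (F2) and the accessibility of $Z$, every color class is accessible. By (P3), distinct cells of the same color are at distance at least four in $G$.

**Step 4: Separating tied nodes.** Let $\mathcal X$ be a color class of untied nodes, and put $J=T^2\tilde AE_{\mathcal X}$. For $w\in\mathcal X$, the column $Je_w$ is supported on the tied neighbors of $w$. By (P1), these lie in at most one pair. No two nodes of $\mathcal X$ are adjacent to the same pair, since their distance would be at most three.

Therefore $J^TTJ$ is diagonal. It is nonzero exactly at those $w\in\mathcal X$ that are adjacent to both nodes of a tied pair. So the set $\mathcal X'$ of the remaining nodes of $\mathcal X$ is accessible.

Every column of $JE_{\mathcal X'}$ has at most one nonzero entry. Its range is spanned by the vectors $e_i$ with $i\in Y_{\mathcal X}$, where $Y_{\mathcal X}$ is the set of tied nodes with a neighbor in $\mathcal X'$. Hence the diagonal projection $\Pi_{\mathcal X}$ onto $Y_{\mathcal X}$ is accessible. The set $Y_{\mathcal X}$ contains at most one node of each tied pair.

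Every tied pair meets some $Y_{\mathcal X}$. Indeed, the pair is eligible, so some third node is adjacent to exactly one of its members, and this node is untied by (P1).

For a color class $\mathcal C$ of tied cells, $2\Pi_{\mathcal X}E_{\mathcal C}\Pi_{\mathcal X}$ is the diagonal projection onto the nodes of $Y_{\mathcal X}$ that lie in cells of $\mathcal C$. Conjugating by $T$ gives the projection onto their partners. Taking the union over all $\mathcal X$, the diagonal projection onto all nodes in cells of $\mathcal C$ is accessible.

Let $\chi(i)$ record the color of the cell of $i$ and the sets $Y_{\mathcal X}$ that contain $i$. This node coloring has at most $C$ colors, and the diagonal projection onto each color class is accessible. It is injective on each chain and determines the code of the chain. By (P3), distinct nodes at distance at most two have different colors.

**Step 5: Applying Lemma A.2.** Label $(i,i')$ by $(\chi(i),\chi(i'))$. This is a labeling, because nodes with a common neighbor have different colors. Multiplying $\tilde A$ on both sides by color projections and applying Lemma A.1(c) shows that every $B_\alpha$ is accessible. This is condition (i).

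Write $Q(i)$ for the chain of $i$. Fix a walk $i_0,\dots,i_t$ with $t\ge1$ and a node $j\ne i_0$. Suppose that $j=j_0,\dots,j_t$ copies the walk. Then $j_\tau\ne i_\tau$ and $\chi(j_\tau)=\chi(i_\tau)$ for all $\tau$. So $Q(j_\tau)$ and $Q(i_\tau)$ are different chains with the same class and the same bit.

The chain $Q(j_{\tau+1})$ is equal or adjacent to $Q(j_\tau)$. By (P3), at most one such chain has the class of $Q(i_{\tau+1})$. Thus there is at most one possible sequence $Q(j_0),\dots,Q(j_t)$, and it does not depend on the bits.

Copying is therefore either impossible or forces a fixed list of equalities between the bits of different chains. If the walk visits more than $s$ nodes, this list involves more than $s/\Lambda$ bits. By (E), condition (ii) holds with $s=\lceil8\Lambda\log n\rceil$. Lemma A.2 completes the proof. ∎

### A.6 Proof of Corollary 5.2

As in A.2, we may assume that the relations are closed under transposition when estimating dimensions. If $1\le\dim S\le n/2$, then $\dim S^+\ge(1+\mu)\dim S$.

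If $\dim S>n/2$, let $R=(S^+)^\perp$, so that $\dim R<n/2$. For $y\in R$ and $x\in S$, we have $\langle A_ky,x\rangle=\langle y,A_k^Tx\rangle=0$. Hence $R^+\subseteq S^\perp$, which gives

$$n-\dim S^+\le\frac{n-\dim S}{1+\mu}.$$

Apply Proposition 4.2(a) layer by layer, using Fubini's theorem. Until the rank reaches $d$, each layer multiplies it by at least $1+\mu$ while it is at most $n/2$. After that, each layer divides its distance from $n$ by at least $1+\mu$. The second phase occurs only if $n<2d$. Each phase takes at most $C\log(2d)/\eta$ layers. The rank then stays at $d$, because $S\subseteq S^+$. ∎

### A.7 Proof of Proposition 6.1

(a) All edges lie in the third relation, and the constant vector spans an invariant subspace.

(b) The permutation matrix $\Sigma\ne I$ of the automorphism commutes with every $A_k$. The kernel and the range of $I-\Sigma$ are nonzero invariant subspaces whose dimensions sum to $n$. One of them has dimension at most $n/2$.

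(c) Take cubic expanders with a Hamiltonian cycle. Random cubic graphs have both properties with probability tending to one [14, 17]. Replace each node by two nonadjacent copies, and each edge by all four edges between the copies of its ends.

The new graph is 6-regular, and going around the cycle twice gives a Hamiltonian path. Its normalized adjacency matrix has the old eigenvalues together with zeros, so it is an expander by Cheeger's inequality [17].

Two copies $i,i'$ have the same six neighbors. With probability $1/4$, they are consecutive in the order induced on these eight nodes. In that case every relation annihilates $e_i-e_{i'}$, and $\mu=0$. We can choose $\Omega(n)$ such sets of eight nodes that are pairwise disjoint, and their induced orders are independent. ∎
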